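# The Cost of Incremental Relaying and of Hash-and-Forward in the Gaussian Interference Channel with Strong Direct Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yu showed that generalized hash-and-forward (GHF) comes within a constant number of bits of the capacity region of the two-user Gaussian interference channel with a weak out-of-band relay, even when one relay message must be a degraded version of the other. This paper studies how much of that gap can be removed when the direct links are much stronger than the cross and relay links. A new outer bound, based on Courtade's strong entropy power inequality, gives three results whose errors vanish in this regime. First, for nonzero gains and relay-link rates above explicit thresholds, the sum capacity is found in closed form with both independent and degraded relay messages, together with a necessary and sufficient condition for the two to agree. Second, on a family of weak-relay channels, every scheme with degraded messages loses at least half a bit of sum rate in the limit. Third, when the relay hears only one transmitter, the whole capacity region is found for all link rates. The sum-rate-optimal relay then decodes and forwards, compresses and forwards, or does both, depending on the link rate. The worst-case high-SNR sum-rate loss of Gaussian GHF on this last channel is determined exactly.

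## I. Introduction

A relay placed between two cells hears both base stations. By describing its observation in a separate band, it lets each mobile remove part of its interference. Zhou and Yu [1] model the relay's transmission by two digital links of rates $\mathsf C_1\le \mathsf C_2$. The relay is *incremental*, or degraded, if the first message is a function of the second.

They prove that GHF achieves the capacity region to within a constant that depends only on $\rho$. This is the larger of the two ratios between a transmitter's power at the relay and its power at the unintended receiver. At the cell edge, where $\rho=1$, the constant is $1.2128$ bits per user.

A constant gap does not tell whether the loss lies in the degradedness constraint, in GHF, or in the outer bound. This paper separates the three when the direct links are strong, and shows that each of them can cause a loss that does not vanish. The regime considered includes the very weak interference regime $\alpha<\frac12$ of [1].

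### A. Related Work

GHF for the interference channel is developed in [1], [2] and is closely related to noisy network coding [3]. The outer bounds of [1] build on the genie-aided bounds of Etkin, Tse and Wang [4]. Asymptotically exact sum-rate gains are known when the noise vanishes and the link rate stays fixed [2], [5]. In that limit, the rate spent on describing the relay's noise is negligible. Here the cross and relay gains may stay finite, so that rate matters.

Interference forwarding is studied in [6]. Constant-gap results for an in-band relay that hears one source are given in [7]. Single-user channels in which the relay observes an i.i.d. disturbance are treated in [8], [9]. In the present problem the disturbance is another user's codeword, which can be designed to help the relay.

The coding schemes used below are known. The combination of decode-and-forward and compress-and-forward is due to Cover and El Gamal [10]. Kang and Ulukus [11] proved it optimal for a discrete diamond channel with one noiseless relay, and their tradeoff between codeword entropy and relay decodability is the closest precedent for Section III.

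The incremental scheme is the layered Wyner–Ziv coding of Steinberg and Merhav [12] and Tian and Diggavi [13]. The losslessness criterion in Theorem 4 parallels their refinability conditions for a Gaussian source. Those converses assume an i.i.d. source, whereas the converse here must cover arbitrary codebooks. Its main tool is the strong entropy power inequality of Courtade [14], who also applied it to the one-sided interference channel without a relay.

### B. Main Contributions

All results hold up to a fixed multiple of the parameter $\varepsilon$ defined in (2), which vanishes as the direct links grow.

*1) An Entropy-Power Outer Bound:* A relay can avoid describing its own noise only if the interfering codeword has reduced entropy, and reduced entropy lowers the rate of that codeword's user. Theorem 1 quantifies this tradeoff. Unlike the bound of [1], it distinguishes degraded from independent relay messages.

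*2) The Cost of Incremental Relaying:* For nonzero gains and link rates above explicit thresholds, Theorems 3 and 4 give the sum capacity of both models. In that range, degradedness costs nothing if and only if
$$1\le \frac{1+g_1^2}{1+g_2^2}\le \frac{2^{2\mathsf C_2}-1}{2^{2\mathsf C_1}-1},$$
where $g_1,g_2$ are the gains to the relay. Theorem 5 exhibits channels with $\rho=1$ on which the cost is at least half a bit in the limit.

*3) Capacity with Interference Forwarding:* If the relay hears one transmitter only, Theorem 6 gives the capacity region for every link rate. Theorem 7 shows that the worst-case high-SNR sum-rate loss of Gaussian GHF on this channel is exactly
$$\delta^*(\rho)=\frac12-\log\left(1+\frac1{1+\sqrt{2+2/\rho}}\right).$$
This equals $0.085$ bit at $\rho=1$ and tends to half a bit as $\rho\to0$.

When the relay hears both transmitters and the link rates are below the thresholds, the bounds of this paper need not meet.

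### C. Organization of This Paper

Section II gives the model, the bounds and the sum-capacity results. Section III treats interference forwarding. Section IV concludes, and the longer proofs are in the Appendix.

## II. Gaussian Relay-Interference Channel: General Case

### A. Channel Model and Definitions

The real-valued channel of [1] is
$$
\begin{aligned}
Y_1&=h_{11}X_1+h_{21}X_2+Z_1,\\
Y_2&=h_{22}X_2+h_{12}X_1+Z_2,\\
Y_R&=g_1X_1+g_2X_2+Z_R .
\end{aligned}\tag{1}
$$
The noises are independent $\mathcal N(0,1)$. The inputs carry independent messages and have average power at most one. In a block of length $n$, the relay sends receiver $i$ a function $V_i$ of $Y_R^n$ taking at most $2^{n\mathsf C_i}$ values.

With *independent links* there is no further restriction, and the sum capacity is denoted $C_{\rm ind}$. With a *degraded relay*, $\mathsf C_1\le\mathsf C_2$ and $V_1$ is a function of $V_2$, and the sum capacity is denoted $C_{\rm deg}$.

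Throughout, $j=3-i$ and $\log$ has base 2. Let
$$\mathsf{SNR}_i=h_{ii}^2,\quad A_i=h_{ji}^2,\quad G_i=g_j^2,\quad \sigma_i=1+G_i,\quad t_i=2^{2\mathsf C_i}.$$
Thus $A_i$ is the interference power at receiver $i$, and $G_i$ is the power of the *same interferer* at the relay. The parameter of [1] is $\rho=\max_i G_i/A_i$.

Define
$$\varepsilon=\max_{i=1,2}\sqrt{\frac{(1+A_i)(1+A_j+G_j)}{\mathsf{SNR}_i}}.\tag{2}$$
**Every statement below assumes $\varepsilon\le\frac14$.** The notation $a\doteq b$ means $|a-b|\le14\varepsilon$.

The *high-SNR limit* means $\mathsf{SNR}_1,\mathsf{SNR}_2\to\infty$ with all other parameters fixed. The parameter $\varepsilon$ also vanishes in the scaling $A_i=\mathsf{SNR}^\alpha$, $G_i=\mathsf{SNR}^\beta$ of [1] whenever $\alpha<\frac12$ and $\alpha+\beta<1$.

Sum rates are expressed through penalties $L_1,L_2$ by
$$\Psi(L_1,L_2)=\frac12\log\frac{\mathsf{SNR}_1\mathsf{SNR}_2}{L_1L_2}.$$
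Finally, let
$$F_i(q)=1+\frac{A_i(1+q)}{\sigma_i+q},\qquad q_i^*=\frac{\sigma_i}{t_i-1},\qquad t_i^*=\frac{A_iG_i}{\sigma_i},$$
$$\bar L_i=F_i(q_i^*)=1+\frac{A_i}{\sigma_i}+\frac{t_i^*}{t_i}.\tag{3}$$
The quantity $F_i(q)$ is the interference-plus-noise power left at receiver $i$ when the relay quantizes at level $q$. The level $q=\infty$ means that nothing is sent.

### B. Outer Bound and Achievable Rates

**Theorem 1 (Outer Bound).** *Every achievable pair $(R_1,R_2)$ satisfies*
$$R_i\le\frac12\log\frac{\mathsf{SNR}_i\,x_i}{1+A_ix_j/m_i}+7\varepsilon,\qquad i=1,2,\tag{4}$$
*for some $x_i,z_i\in(0,1]$ and $m_i>0$ such that*
$$m_i\le t_iz_i,\qquad m_i\le1+G_i(1-x_jz_i).\tag{5}$$
*With a degraded relay, these numbers can be chosen to satisfy also*
$$z_2\le z_1,\qquad m_1m_2\le t_2z_2\,[1+G_2(1-x_1z_1)],\tag{6}$$
*and, if $\mathsf C_1=\mathsf C_2$, also $z_1=z_2$.*

*Proof:* See Appendix A. ∎

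Roughly, $x_i$ is the entropy power of codeword $i$. The relay message $V_i$ spends $\frac12\log m_i$ bits on the interferer and $\frac12\log(1/z_i)$ bits on the relay's noise. Adding the two bounds in (4) gives
$$R_1+R_2\le\Psi(\Lambda_1,\Lambda_2)+14\varepsilon,\qquad \Lambda_i=\frac1{x_j}+\frac{A_i}{m_i}.\tag{7}$$

**Theorem 2 (Achievable Rates).** *If $q_i\ge q_i^*$ for $i=1,2$, then the rates*
$$R_i=\frac12\log\frac{\mathsf{SNR}_i}{F_i(q_i)}-3\varepsilon$$
*are achievable with independent links. They are achievable with a degraded relay if, in addition,*
$$q_2\le q_1<\infty,\qquad \left(1+\frac{\sigma_2}{q_2}\right)\frac{q_1+\sigma_1}{q_1+\sigma_2}\le t_2.\tag{8}$$

*Proof:* Use i.i.d. unit-power Gaussian codebooks, and let $\tau=(1+\varepsilon)^2$. The variable $Y_R-(g_i/h_{ii})Y_i$ does not involve $X_i$. By (2), its standard deviation is at most $\sqrt{\sigma_i}+\varepsilon$. Hence
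$$s_i:=\operatorname{Var}(Y_R|Y_i)\le\tau\sigma_i.\tag{9}$$

*Relaying:* Let $\hat Y_i$ be $Y_R$ plus independent Gaussian noise of variance $\tau q_i$. Then
$$I(Y_R;\hat Y_i|Y_i)=\tfrac12\log\Big(1+\frac{s_i}{\tau q_i}\Big)\le\tfrac12\log\Big(1+\frac{\sigma_i}{q_i}\Big)\le\mathsf C_i,\tag{10}$$
so with independent links Wyner–Ziv coding delivers $\hat Y_i$ to receiver $i$.

For a degraded relay, let $\hat Y_1$ be a noisier version of $\hat Y_2$ and use layered Wyner–Ziv coding [12], [13]. Both receivers get a bin index of the coarse description, at rate $I(Y_R;\hat Y_1|Y_1)$. Receiver 2 also gets a sub-bin index, if it needs one to recover the coarse description, and then a bin index of the fine description. Its total rate is
$$\max_{k=1,2}I(Y_R;\hat Y_1|Y_k)+I(Y_R;\hat Y_2|\hat Y_1,Y_2).$$
For $k=2$ this equals $I(Y_R;\hat Y_2|Y_2)\le\mathsf C_2$. For $k=1$ it is at most $\mathsf C_2$ by (8) and (10), because $q_2\le q_1$ and (9) give
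$$2^{2I(Y_R;\hat Y_2|\hat Y_1,Y_2)}=\frac{1+s_2/(\tau q_2)}{1+s_2/(\tau q_1)}\le\frac{1+\sigma_2/q_2}{1+\sigma_2/q_1}.$$

*Decoding:* Receiver $i$ forms $Y_i-c\hat Y_i$ with $c=h_{ji}g_j/(\sigma_i+\tau q_i)$ and treats interference as noise. Since $|c|\le\sqrt{A_i}/2$, the gain of $X_i$ has magnitude at least $(1-\varepsilon/2)|h_{ii}|$. The remaining terms have variance $F_i(\tau q_i)\le\tau F_i(q_i)$. The rate therefore falls short of $\frac12\log(\mathsf{SNR}_i/F_i(q_i))$ by at most $\log\frac{1+\varepsilon}{1-\varepsilon/2}\le3\varepsilon$. ∎

*Gaussian GHF* refers to the region of [1, Theorem 2], evaluated as in that paper with Gaussian common and private signals, Gaussian quantizers and no time sharing. Let $R_{\rm GHF}$ be the supremum of its sum rate over all powers, power splits and pairs of quantization levels.

**Lemma 1.** $\;\Psi(\bar L_1,\bar L_2)-6\varepsilon\le R_{\rm GHF}\le\Psi(\bar L_1,\bar L_2)+4\varepsilon$.

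*Proof:* See Appendix B. ∎

### C. Sum Capacity with Independent Links

Substituting $m_i/t_i\le z_i\le1$ into (5) gives $m_i\le M_i(x_j)$, where
$$M_i(x)=\min\left\{t_i,\ \frac{t_i\sigma_i}{t_i+G_ix}\right\}.\tag{11}$$
Hence $\Lambda_i\ge\ell_i(x_j)$, where
$$\ell_i(x)=\frac1x+\frac{A_i}{M_i(x)}=\frac1x+\max\left\{\frac{A_i}{t_i},\ \frac{A_i}{\sigma_i}+\frac{t_i^*}{t_i}x\right\}.\tag{12}$$
Let $L_i=\min_{0<x\le1}\ell_i(x)$, and note that $\ell_i(1)=\bar L_i$.

**Theorem 3 (Independent Links).** *For all link rates,*
$$\Psi(\bar L_1,\bar L_2)-6\varepsilon\le C_{\rm ind}\le\Psi(L_1,L_2)+14\varepsilon.$$
*If $t_i\ge t_i^*$ for $i=1,2$, then $C_{\rm ind}\doteq\Psi(\bar L_1,\bar L_2)$.*

*Proof:* The two bounds follow from Theorem 2 and (7). If $t_i\ge t_i^*$, both branches of (12) are strictly decreasing on $(0,1]$, so $L_i=\bar L_i$. ∎

Since $t_i^*\le A_i$, the threshold is met whenever $\mathsf C_i\ge\frac12\log A_i$.

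### D. Sum Capacity with a Degraded Broadcasting Relay

**Theorem 4 (Degraded Relay).** *Let $A_i,G_i>0$ for $i=1,2$, and let $0<\mathsf C_1\le\mathsf C_2$.*

*(a) Suppose $t_i\ge t_i^*$ for $i=1,2$. If*
$$1\le\frac{\sigma_2}{\sigma_1}\le\frac{t_2-1}{t_1-1},\tag{13}$$
*then $C_{\rm deg}\doteq\Psi(\bar L_1,\bar L_2)$. If (13) fails, then $\liminf(C_{\rm ind}-C_{\rm deg})>0$ in the high-SNR limit.*

*(b) Define $q_1^\circ$ and $q_2^\circ$ by*
$$q_1^\circ=\max\{q_1^*,q_2^*\},\qquad 1+\frac{\sigma_2}{q_2^\circ}=t_2\min\left\{1,\frac{q_1^\circ+\sigma_2}{q_1^\circ+\sigma_1}\right\}.\tag{14}$$
*If the link rates are large enough that*
$$q_1^\circ\le\min_{i=1,2}\frac{\min\{A_i,\sigma_i\}}{A_i+\sigma_i},\tag{15}$$
*then $C_{\rm deg}\doteq\Psi\big(F_1(q_1^\circ),F_2(q_2^\circ)\big)$.*

*Proof:* Condition (13) says that $G_1\le G_2$ and $q_2^*\le q_1^*$. When it holds, $(q_1^*,q_2^*)$ satisfies (8), and Theorems 2 and 3 give the first claim of (a).

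For the second claim, consider minimizing $\Lambda_1\Lambda_2$ subject to (5) alone. Since $\ell_i$ is strictly decreasing and $A_i>0$, the minimum $\bar L_1\bar L_2$ requires $x_1=x_2=1$ and $m_i=M_i(1)$. The two constraints in (5) then force $z_i=q_i^*/(1+q_i^*)<1$, and both hold with equality.

At this unique minimizer, the first constraint in (6) reads $q_2^*\le q_1^*$. The second reads $1+G_1(1-z_1)\le1+G_2(1-z_1)$, that is, $G_1\le G_2$. So if (13) fails, the minimizer violates (6).

The feasible sublevel sets of $\Lambda_1\Lambda_2$ are compact. The minimum under (5) and (6) is therefore strictly larger than $\bar L_1\bar L_2$. It does not depend on $\mathsf{SNR}_1,\mathsf{SNR}_2$, which proves (a).

Part (b) is proved in Appendix C. ∎

The two ways in which (13) can fail have different meanings.

- If $G_1>G_2$, receiver 1 needs a longer bin index for the coarse description than receiver 2 does, and receiver 2 must carry the surplus.
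- If $q_2^*>q_1^*$, receiver 1 could afford a finer description than receiver 2, but nesting prevents it.

As an example, take $A_i=\sigma_i$, $t_1=t_2=2\sigma_1+1$ and $\sigma_2<\sigma_1$. Then $q_1^\circ=q_2^\circ=\frac12$ and (15) holds. The exact high-SNR cost of degradedness is $\frac12\log\big(F_2(\frac12)/F_2(q_2^*)\big)$, which tends to $\frac12\log\frac54$ when $1\ll\sigma_2\ll\sigma_1$. Below the thresholds, the cost can be larger.

**Theorem 5 (Half a Bit at the Cell Edge).** *Let $s\ge1$, $A_1=G_1=s^3$, $A_2=G_2=s$ and $t_1=t_2=s^2$, so that $\rho=1$. Then*
$$C_{\rm ind}-C_{\rm deg}\ge\frac12\log\frac{2s^2}{(s+1)(s+2)}-20\varepsilon .$$

*Proof:* By (3), $\bar L_1\le s+2$ and $\bar L_2=2$. For the degraded relay, take $z_1=z_2=z$ in Theorem 1 and put $y=x_1z$. Then $\Lambda_1\ge A_1/(t_1z)=s/z$, and
$$\frac{\Lambda_2}{z}\ge\frac1y+\frac1{1+1/s-y}\ge\frac4{1+1/s}$$
by the Cauchy–Schwarz inequality. Thus $\Lambda_1\Lambda_2\ge4s^2/(s+1)$. Now apply (7) and the lower bound of Theorem 3. ∎

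### E. Comments on the Earlier Outer Bound

Theorem 5 applies to all codes, including structured ones. Any outer bound that is also valid for independent links, as the bound of [1] is, must therefore exceed $C_{\rm deg}$ by at least half a bit in the limit on these channels.

The bound of [1] is loose for independent links as well. Its derivation replaces each $I(X_i^n;Y_i^n,V_i)$ by $I(X_i^n;Y_i^n)+n\mathsf C_i$ or by $I(X_i^n;Y_i^n,Y_R^n)$ before adding further genies. It therefore cannot exclude the rates obtained by evaluating the smaller of these two terms with Gaussian inputs. In the high-SNR limit, those rates have penalties
$$\max\left\{\frac{1+A_i}{t_i},\ 1+\frac{A_i}{\sigma_i}\right\}.\tag{16}$$
By (12), this is strictly less than $L_i$ whenever $A_i,G_i,\mathsf C_i>0$.

## III. Gaussian Relay-Interference Channel with Interference Forwarding

This section sets $g_1=0$, so the relay hears only transmitter 2. With $\mathsf C_2=0$, this is the interference-forwarding channel of [1, Section III-C]. The results hold for any $\mathsf C_2$ and for both link models, because the scheme needs no relay message at receiver 2. The subscript 1 is dropped from $A_1,G_1,t_1,t_1^*,M_1,\ell_1$ and $L_1$.

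### A. Capacity Region to within a Vanishing Gap

**Theorem 6 (Capacity Region).** *Let $g_1=0$. Let $\mathcal A$ be the union over $x_1,x_2\in(0,1]$ of the nonnegative pairs satisfying*
$$R_1\le\left[\frac12\log\frac{\mathsf{SNR}_1x_1}{1+Ax_2/M(x_2)}\right]^+,\qquad R_2\le\left[\frac12\log\frac{\mathsf{SNR}_2x_2}{1+A_2x_1}\right]^+ .$$
*Every pair in $\mathcal A$ is achievable, and every achievable pair is within $7\varepsilon$ bits per user of $\mathcal A$.*

*Proof:* Since $G_2=0$, (11) gives $M_2\equiv1$. The converse then follows from (4) and $m_i\le M_i(x_j)$.

*Encoding:* Put
$$b=\min\{t,\ 1+G(1-x_2)\},\qquad p=x_2/b\le1 .$$
Transmitter 1 uses a Gaussian codebook of power $x_1$. Transmitter 2 sends $W+U$, where the Gaussian layers $W$ and $U$ have powers $1-p$ and $p$. The layer $W$ has rate $\frac12\log b$.

*Relaying:* The inequality $b+Gx_2\le1+G$ is equivalent to $b\le(1+G)/(1+Gp)$, so the relay can decode $W$. It forwards this message to receiver 1 and subtracts $g_2W$. It then quantizes $g_2U+Z_R$ at the remaining rate $\frac12\log(t/b)$, using a Gaussian test channel. The mean-square error in estimating $U$ from this description is
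$$\frac{p}{1+Gp}\left(1+\frac{Gpb}{t}\right)=\frac{x_2(t+Gx_2)}{t\,(b+Gx_2)}=\frac{x_2}{M(x_2)},$$
because $b+Gx_2=\min\{t+Gx_2,1+G\}$.

*Decoding:* Receiver 1 subtracts the contributions of $W$ and of the estimate of $U$, and treats the rest as noise. It achieves $\frac12\log\big(1+\mathsf{SNR}_1x_1/(1+Ax_2/M(x_2))\big)$.

Receiver 2 treats $X_1$ as noise and has effective signal-to-noise ratio $S=\mathsf{SNR}_2/(1+A_2x_1)$. By (2), $S\ge G$, so it too can decode $W$. It then decodes $U$, for a total rate of
$$\tfrac12\log b+\tfrac12\log(1+Sp)\ge\tfrac12\log(Sx_2).\qquad∎$$

### B. Decoding vs. Compressing the Interference

**Corollary 1.** *Let $g_1=0$ and $A,G,\mathsf C_1>0$, and put $x_0=1-(t-1)/G$. Then $C_{\rm ind}\doteq\Psi(L,1+A_2)$, where*
$$L=\begin{cases}
\dfrac{G}{1+G-t}+\dfrac At, & \sqrt{t/t^*}\le x_0,\\[2mm]
\dfrac{A}{1+G}+2\sqrt{\dfrac{t^*}{t}}, & x_0<\sqrt{t/t^*}<1,\\[2mm]
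1+\dfrac{A}{1+G}+\dfrac{t^*}{t}, & t\ge t^*.
\end{cases}$$
*In the high-SNR limit, Gaussian GHF achieves the sum capacity if and only if $t\ge t^*$.*

*Proof:* In (7) and Theorem 6, the sum rate is maximized by taking $x_1=1$ and letting $x_2$ minimize $\ell$. For $x\le x_0$, $\ell(x)=1/x+A/t$ is decreasing. For $x\ge x_0$, $\ell(x)=1/x+A/(1+G)+xt^*/t$. The unique minimizer on $(0,1]$ is therefore
$$x^*=\min\big\{1,\max\{x_0,\sqrt{t/t^*}\}\big\},$$
which gives the three expressions. Since $x_0<1$, we have $L=\ell(1)$ exactly when $t\ge t^*$. Lemma 1 gives the last claim. ∎

The three cases correspond to $b=t$, $1<b<t$ and $b=1$ in the proof of Theorem 6. In the first the relay only decodes, in the second it decodes one layer and compresses the rest, and in the third it only compresses.

For instance, let $A=16$ and $G=t=3$. The penalty is $17$ without the relay, $9$ with Gaussian GHF, and $8$ at capacity. The value (16) allowed by the earlier outer bound is $17/3$.

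### C. Worst-Case Loss of GHF

**Theorem 7 (Sharp Gap for GHF).** *Fix $\rho>0$, and let $\delta^*(\rho)$ be as in Section I-B.*

*(a) Over all channels with $g_1=0$ and $G=\rho A>0$, and over all link rates, the supremum of the high-SNR limit of $C_{\rm ind}-R_{\rm GHF}$ equals $\delta^*(\rho)$.*

*(b) For the general channel, if $G_i\ge\rho A_i$ for $i=1,2$, then $C_{\rm ind}-R_{\rm GHF}\le2\delta^*(\rho)+20\varepsilon$ for all link rates.*

*Proof:* See Appendix D. ∎

At the cell edge, where $G_i=A_i$, part (b) determines the sum capacity with independent links to within $\log\frac98+20\varepsilon<0.17+20\varepsilon$ bits.

The function $\delta^*$ decreases in $\rho$, whereas the gap in [1] increases. There is no conflict, since [1] covers all direct gains and uses a quantizer that does not depend on the link rates.

## IV. Conclusion

With strong direct links, the constant gap of [1] can be replaced by a vanishing one for the sum capacity above explicit link-rate thresholds. The same is true for the whole capacity region when the relay hears one transmitter. At this precision, incremental relaying has a cost even for weak relays, and Gaussian GHF can be strictly improved by decoding part of the interference.

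Two problems remain open here. One is the exact high-SNR sum capacity below the thresholds when the relay hears both transmitters. The other is the exact capacity when $\varepsilon$ is not small.

## Appendix

### A. Proof of Theorem 1

All signals in this proof are vectors of length $n$. Write $\mathsf N(X|T)=2^{2h(X|T)/n}/(2\pi e)$. Two published inequalities are used. In both, $W\sim\mathcal N(0,\nu I_n)$ is independent of $X$.

- *Conditional entropy power inequality* [15]. If $W$ is independent of $(X,T)$, then $\mathsf N(X+W|T)\ge\mathsf N(X|T)+\nu$.
- *Strong entropy power inequality* [14]. If $X\to X+W\to T$ is a Markov chain, then
$$\mathsf N(X+W)\,2^{-2I(X;T)/n}\ge\mathsf N(X)\,2^{-2I(X+W;T)/n}+\nu.\tag{17}$$

**(i) Smoothing the inputs.** Fix a code, and put
$$\eta_i=\frac{\varepsilon}{1+A_j+G_j},\qquad \nu=1-\eta_1g_1^2-\eta_2g_2^2,\qquad \theta=\frac{1+\varepsilon}{\nu}.$$
Since $g_i^2=G_j$, we have $\nu\ge1-2\varepsilon\ge\frac12$. By (2), $1+A_i\le\varepsilon\eta_i\mathsf{SNR}_i$.

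Realize the relay noise as $Z_R=g_1N_1+g_2N_2+Z'$. Here $N_1,N_2,Z'$ are independent white Gaussian vectors with variances $\eta_1,\eta_2,\nu$, independent of the inputs and of $Z_1,Z_2$. With $\tilde X_i=X_i+N_i$,
$$Y_R=g_1\tilde X_1+g_2\tilde X_2+Z'.$$
Define
$$x_i=\frac{\mathsf N(\tilde X_i)}{1+\eta_i},\qquad z_i=2^{-2H(V_i|\tilde X_1,\tilde X_2)/n},\qquad m_i=\frac1\theta\,2^{2I(\tilde X_j;V_i|\tilde X_i)/n}.$$
Then $\eta_i/(1+\eta_i)\le x_i\le1$, $\;1/t_i\le z_i\le1$, and $m_i\ge1/\theta$.

**(ii) Constraints (5).** First,
$$\theta m_i/z_i=2^{2H(V_i|\tilde X_i)/n}\le t_i,\tag{18}$$
which gives $m_i\le t_iz_i$.

Next, for any $i,k\in\{1,2\}$, put $J=I(\tilde X_j;V_k|\tilde X_i)/n$. We claim that
$$2^{2J}\le\theta\,[1+G_i(1-x_jz_k)].\tag{19}$$
If $g_j=0$, then $J=0$ and the claim is clear. Otherwise, apply (17) with $X=g_j\tilde X_j$, $W=Z'$ and $T=(V_k,\tilde X_i)$. The Markov condition holds because $\tilde X_i$ is independent of $(X,W)$ and $V_k$ is a function of $(X+W,\tilde X_i)$. Moreover,
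$$I(X;T)=nJ,\qquad I(X+W;T)=H(V_k|\tilde X_i)=nJ+H(V_k|\tilde X_1,\tilde X_2).$$
Using $\mathsf N(X+W)\le G_i(1+\eta_j)+\nu$, inequality (17) gives
$$G_i(1+\eta_j)+\nu\ge G_i(1+\eta_j)x_jz_k+\nu\,2^{2J}.$$
Since $1\le(1+\eta_j)/\nu\le\theta$, this proves (19). The case $k=i$ is the second constraint in (5).

**(iii) Constraints (6).** Let $V_1$ be a function of $V_2$. Then $z_2\le z_1$, and
$$
\begin{aligned}
n\mathsf C_2&\ge I(\tilde X_2;V_2)+H(V_2|\tilde X_2)\\
&\ge I(\tilde X_2;V_1)+H(V_2|\tilde X_2)\\
&\ge I(\tilde X_2;V_1|\tilde X_1)-I(\tilde X_1;V_1|\tilde X_2)+H(V_2|\tilde X_2).
\end{aligned}
$$
The last step expands $I(\tilde X_1,\tilde X_2;V_1)$ in both orders and drops $I(\tilde X_1;V_1)\ge0$. Exponentiate, and use (18) and the case $(i,k)=(2,1)$ of (19). This gives
$$t_2\ge\frac{m_1}{1+G_2(1-x_1z_1)}\cdot\frac{\theta m_2}{z_2},$$
which implies (6).

If $\mathsf C_1=\mathsf C_2$, receiver 1 can be given $V_2$ itself. We may then assume $V_1=V_2$, so that $z_1=z_2$.

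**(iv) Rate bounds.** Let $S=h_{ji}X_j+Z_i$ and $T=(V_i,\tilde X_i)$. Since $X_i\to\tilde X_i\to(V_i,S)$ is a Markov chain,
$$I(X_i;Y_i,V_i)\le I(X_i;\tilde X_i,V_i,Y_i)=I(X_i;\tilde X_i)+h(Y_i|T)-h(S|T).\tag{20}$$
The first two terms satisfy
$$2^{2I(X_i;\tilde X_i)/n}=\frac{(1+\eta_i)x_i}{\eta_i}\le\frac{(1+\varepsilon)x_i}{\eta_i},$$
$$\mathsf N(Y_i|T)\le\mathsf N(S-h_{ii}N_i)\le1+A_i+\eta_i\mathsf{SNR}_i\le(1+\varepsilon)\eta_i\mathsf{SNR}_i.$$

For the third term, let $\tilde S=S+h_{ji}N_j=h_{ji}\tilde X_j+Z_i$. Then
$$h(S|T)\ge h(S|T,N_j)=h(\tilde S|T)-I(N_j;\tilde S|T).$$
The last mutual information is small:
$$
\begin{aligned}
I(N_j;\tilde S|T)&\le I(N_j;\tilde S,Y_R,\tilde X_i,X_j)\\
&=\frac n2\log\Big(1+\eta_jA_i+\frac{\eta_jG_i}{\nu}\Big)\le\frac n2\log(1+2\varepsilon).
\end{aligned}
$$
Since $Z_i$ is independent of $(\tilde X_j,T)$, the conditional entropy power inequality gives
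$$\mathsf N(\tilde S|T)\ge1+\frac{A_i(1+\eta_j)x_j}{\theta m_i}\ge\frac1\theta\Big(1+\frac{A_ix_j}{m_i}\Big).$$

Substituting these bounds into (20),
$$\frac1nI(X_i;Y_i,V_i)\le\frac12\log\frac{\mathsf{SNR}_ix_i}{1+A_ix_j/m_i}+\frac12\log\big[(1+\varepsilon)^2(1+2\varepsilon)\theta\big].$$
As $\theta\le(1+\varepsilon)(1+4\varepsilon)$, the last term is at most $\frac92\varepsilon\log e<7\varepsilon$.

The numbers $(x_i,z_i,m_i)$ lie in a compact set of positive values that does not depend on $n$. Fano's inequality and passage to a convergent subsequence complete the proof. ∎

### B. Proof of Lemma 1

Without common messages, the region of [1, Theorem 2] contains the rates $R_i=I(X_i;Y_i,\hat Y_i)$ whenever (10) holds. The lower bound thus follows from the proof of Theorem 2.

For the upper bound, let $W_i$ be the common signals, $p_i\le1$ the private powers, and $q_i$ the quantization levels. One constraint of [1, Theorem 2] is
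$$R_1+R_2\le E_1+E_2,\qquad E_i=e_i+\min\{(\mathsf C_i-\xi_i)^+,\Delta e_i\},$$
where
$$e_i=I(X_i,W_j;Y_i|W_i),\quad \Delta e_i=I(X_i,W_j;\hat Y_i|Y_i,W_i),\quad \xi_i=I(Y_R;\hat Y_i|Y_i,X_i,W_j).$$

Put $D_i=\operatorname{Var}(Y_R|Y_i,X_i,W_j)=1+G_ip_j/(1+A_ip_j)$. Inequality (9) holds for all input powers at most one, so
$$2^{2e_i}\le\frac{1+A_i+\mathsf{SNR}_ip_i}{1+A_ip_j},\qquad 2^{2\xi_i}=\frac{q_i+D_i}{q_i},\qquad 2^{2\Delta e_i}\le\tau\,\frac{q_i+\sigma_i}{q_i+D_i}.$$
Consequently
$$2^{2E_i}\le\tau B_i\,\frac{1+A_i+\mathsf{SNR}_ip_i}{1+c_ip_j},$$
where $(B_i,c_i)=(1,A_i)$ if $\mathsf C_i<\xi_i$, and otherwise
$$B_i=\frac{\min\{t_iq_i,\ q_i+\sigma_i\}}{1+q_i},\qquad c_i=A_i+\frac{G_i}{1+q_i}.$$

In the product over $i$, the factor containing $p_j$ is $(1+A_j+\mathsf{SNR}_jp_j)/(1+c_ip_j)$. It is nondecreasing in $p_j$, because $(1+A_j)c_i\le\mathsf{SNR}_j$ by (2). It is therefore at most $(1+\varepsilon^2)\mathsf{SNR}_j/(1+c_i)$.

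It remains to show that $B_i/(1+c_i)\le1/\bar L_i$. In the first case this holds because $\bar L_i\le1+A_i$. In the second case,
$$\frac{B_i}{1+c_i}=\min\left\{\frac{t_iq_i}{(1+A_i)(1+q_i)+G_i},\ \frac1{F_i(q_i)}\right\}.$$
The first entry increases in $q_i$, the second does not increase, and they are equal at $q_i^*$. The minimum is thus at most $1/\bar L_i$.

Hence $E_1+E_2\le\Psi(\bar L_1,\bar L_2)+\log[\tau(1+\varepsilon^2)]$, and the last term is at most $4\varepsilon$. ∎

### C. Proof of Theorem 4(b)

Condition (15) gives $t_i-1\ge A_i+\sigma_i$, so $t_i\ge t_i^*$. If (13) holds, then $q_i^\circ=q_i^*$ and part (a) applies. Two cases remain.

- *Case I:* $G_1\le G_2$ and $q_2^*>q_1^*$. Then $q_1^\circ=q_2^\circ=q_2^*$. Set $(k,l)=(2,1)$.
- *Case II:* $G_1>G_2$. Then $q_1^\circ=q_1^*$ and $1+\sigma_2/q_2^\circ=(t_2/t_1)(1+\sigma_2/q_1^\circ)$, so $q_2^*\le q_2^\circ\le q_1^\circ$. Set $(k,l)=(1,2)$.

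In both cases $(q_1^\circ,q_2^\circ)$ satisfies the conditions of Theorem 2, which proves achievability. By (7), the converse reduces to showing that $\Lambda_1\Lambda_2\ge F_1(q_1^\circ)F_2(q_2^\circ)$ under (5) and (6).

**(i) Linearizing the objective.** Put
$$\bar q=q_1^\circ,\quad z_i^\circ=\frac{q_i^\circ}{1+q_i^\circ},\quad m_i^\circ=1+G_i(1-z_i^\circ),\quad \omega_i=\frac{A_i}{A_i+m_i^\circ}.$$
For a feasible point, put
$$y_i=\ln x_j\le0,\qquad v_i=\ln\frac{z_i}{z_i^\circ},\qquad d_i=\ln\frac{m_i}{m_i^\circ}.$$
Then $\Lambda_i/F_i(q_i^\circ)=(1-\omega_i)e^{-y_i}+\omega_ie^{-d_i}$. By convexity of the exponential, it suffices to show that
$$\Phi:=\sum_{i=1}^2\big[(1-\omega_i)y_i+\omega_id_i\big]\le0 .$$

**(ii) Consequences of (15).** For $i=1,2$,
$$\bar q\le\omega_i,\qquad \omega_i\bar q\le1-\omega_i.\tag{21}$$
The first inequality follows from $m_i^\circ\le\sigma_i$. For the second, let $u=A_i/\sigma_i$. Then $\bar q\le1/(1+u)$ and $m_i^\circ\ge\sigma_i/(1+\bar q)$, so
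$$\frac{\omega_i\bar q}{1-\omega_i}=\frac{A_i\bar q}{m_i^\circ}\le u\bar q(1+\bar q)\le\frac{u(2+u)}{(1+u)^2}\le1.$$

**(iii) Linearizing the constraints.** Let $\gamma(G,z)=Gz/(1+G(1-z))$, which is at most $z/(1-z)$. Whenever $ze^s\le1$,
$$\ln\frac{1+G(1-ze^s)}{1+G(1-z)}=\ln\big(1-\gamma(G,z)(e^s-1)\big)\le-\gamma(G,z)\,s.\tag{22}$$
With $\gamma_i=\gamma(G_i,z_i^\circ)\le\bar q$, the second constraint in (5) gives
$$d_i\le-\gamma_i(y_i+v_i).\tag{23}$$
Since $q_k^\circ=q_k^*$, we have $m_k^\circ=t_kz_k^\circ$. The first constraint in (5) therefore gives $d_k\le v_k$. Combining this with (23),
$$d_k\le-\frac{\gamma_k}{1+\gamma_k}\,y_k\le-\bar q\,y_k.\tag{24}$$

We next show that
$$d_l\le-K(y_l+d_k)\quad\text{for some }K\in[0,\bar q].\tag{25}$$
In Case I, $z_2\le z_1$ gives $v_1\ge v_2\ge d_2$. So (23) yields (25) with $K=\gamma_1$.

In Case II, (14) says that the second constraint in (6) holds with equality at $x_1=1$, $z_i=z_i^\circ$, $m_i=m_i^\circ$. Let $\gamma'=\gamma(G_2,z_1^\circ)$, so that $\gamma_2\le\gamma'\le\bar q$. By (22) and $v_1\ge d_1$,
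$$d_1+d_2\le v_2-\gamma'(y_2+v_1)\le v_2-\gamma'(y_2+d_1).$$
Eliminating $v_2$ with (23) yields (25) with $K=\gamma_2(1+\gamma')/(1+\gamma_2)\le\gamma'$.

**(iv) Combining the inequalities.** By (25),
$$\Phi\le(1-\omega_l-\omega_lK)\,y_l+(1-\omega_k)\,y_k+(\omega_k-\omega_lK)\,d_k .$$
By (21), the first term is nonpositive and $0\le\omega_k-\omega_lK\le\omega_k$. Applying (24) and then (21) again,
$$\Phi\le(1-\omega_k-\omega_k\bar q)\,y_k\le0.\qquad∎$$

### D. Proof of Theorem 7

Put
$$U=\frac1\rho,\qquad r=\sqrt{2+2U},\qquad y=\frac{U}{1+r},\qquad c=\frac{(r+2)^2}{2(r+1)^2}=2^{-2\delta^*(\rho)}.$$
Substituting $U=(r^2-2)/2$ verifies that
$$y^2=(1-c)U,\qquad (1+y)^2=c(1+U).\tag{26}$$

**(i) Upper bound on the loss.** Suppose $G_i\ge\rho A_i$. Let $u=A_i/\sigma_i\le U$ and $w=t_i^*/t_i\le A_i/t_i$. Then $\bar L_i=1+u+w$, and
$$\ell_i(x)\ge\frac1x+\max\{w,\ u+wx\}.$$
We show that the right side is at least $c\bar L_i$. For $x\ge c$, this follows from the second entry of the maximum.

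For $x<c$, average the two entries with weights $1-\lambda$ and $\lambda=(1-c)/(1-x)$. The maximum is then at least $cw+\lambda u$, and it remains to check that $1/x+\lambda u\ge c(1+u)$. This inequality is affine in $u$ and holds at $u=0$. At $u=U$, by (26), it reads
$$\frac1x+\frac{y^2}{1-x}\ge(1+y)^2,$$
which follows from the Cauchy–Schwarz inequality.

Thus $L_i\ge c\bar L_i$. Together with Theorem 3 and Lemma 1, this proves (b). In the setting of (a), Theorem 6 and Lemma 1 show that the high-SNR loss is $\frac12\log(\bar L_1/L_1)$, which is therefore at most $\delta^*(\rho)$.

**(ii) Sharpness.** Let $G=\rho A\to\infty$ and $t=Gy/(1+y)$, and put $W=U(1+y)/y$. Then $A/t=W$, $u\to U$ and $w\to W$, so $\bar L_1\to1+U+W$.

At $x=1/(1+y)$, both entries of the maximum in (12) tend to $W$, and so $\ell_1(x)\to1+y+W$. By (26), $(1-c)W=y(1+y)$. Hence
$$1+y+W=(1+y)^2+cW=c\,(1+U+W).$$
Together with (i), this gives $\bar L_1/L_1\to1/c$, which proves (a). ∎
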